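# A short proof of the support estimate for imaging with multiple measurement vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Borcea and Kocyigit on the resolution of multiple measurement vector (MMV) imaging. The theorem bounds the part of an $\ell_{1,2}$ reconstruction that lies far from the true support. We solve each backprojected equation for the corresponding row of the unknown and apply the triangle inequality along that row. This gives the theorem, with its original hypotheses and constants, by way of a stronger estimate in which no radius appears. The same identity also gives estimates of the reflectivity values and of clusters of scatterers.

## 1. Introduction

Convex optimization can reconstruct a sparse scene from few measurements. The classical coherence guarantees [4, 8, 10] require weakly correlated columns of the sensing matrix, a condition that fails on a fine imaging grid. On such grids one asks instead whether the reconstruction concentrates near the true support. Estimates of this kind are known for low-pass Fourier data [3, 5] and for array imaging [1, 9].

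In synthetic aperture radar, one scene is viewed from several sub-apertures or with several polarizations. The reflectivity changes between views but the scatterers stay in place, so the unknown is a matrix with few nonzero rows. Borcea and Kocyigit [2, Theorem 2.1] proved that its $\ell_{1,2}$ reconstruction concentrates near these rows when a certain interaction coefficient is small. This extends their single view result [1, Theorem 4.1]. Other approximate recovery results for $\ell_{1,2}$ minimization, based on duality, are due to Flinth [6].

The only proof of the theorem that we know is the one in [2, Sections 5.1–5.2]. It introduces a trace functional, which acts as an approximate dual certificate, and establishes four inequalities for it. These are a lower bound at the true scene, two different upper bounds at the near and far parts of the reconstruction, and a bound at the noise. Each of the first three needs its own expansion and its own use of the interaction coefficient.

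Our first aim is to replace these four inequalities by one identity. We subtract the scene from the reconstruction before estimating anything, and solve for one true row at a time. That row has coefficient exactly one, so no lower bound has to be proved. Near and far points are treated alike, and the interaction coefficient is used once. Our second aim is to show what the same identity gives for the other two theorems of [2].

The ingredients have precedents. Isolating one unknown by correlating with its column is the standard route from coherence to the null space property [4, 8], [7, Theorem 5.15]. Grouping grid points around the nearest scatterer is used in [1, 2]. The resulting local sums appear there in the amplitude estimates, and in the "coherent misfit" of Moscoso, Novikov, Papanicolaou and Tsogka [9]. The analysis in [9], for a single view and under different hypotheses, is close in spirit to ours. Testing against the directions of the true rows comes from [2], where these directions define both the functional and the interaction coefficient.

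Section 2 states the results and section 3 proves them. The whole proof of the main theorem is in sections 3.1 and 3.2. Section 4 is a summary, and Appendix A contains an example concerning the amplitude estimate.

## 2. Theory

We describe the problem in section 2.1 and state the estimates in section 2.2.

Capital letters denote matrices, and $\star$ is the conjugate transpose. The columns of the sensing matrix $G$ are $g_j$, and $G_S$ consists of the columns indexed by $S$. For any other matrix $Z$, the symbol $z_j$ denotes its $j$-th row. We write $\langle v,w\rangle=vw^\star$ for row vectors, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{1,p}=\sum_j\|z_j\|_p$.

### 2.1. Preliminaries

The unknown is a nonzero matrix $X\in\mathbb C^{N_y\times N_v}$, with one row per grid point and one column per view. Its nonzero rows are indexed by $S$. The data are

$$D_W=GX+W,\qquad \|W\|_F<\varepsilon,$$

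where $G\in\mathbb C^{N_r\times N_y}$. As in [2], the correlations $\mu_{qj}=g_q^\star g_j$ satisfy

$$\mu_{qq}=1,\qquad |\mu_{qj}|<1\quad\text{for } q\ne j. \tag{2.1}$$

The reconstruction $X^\varepsilon$ is any solution of

$$\text{minimize } \|Z\|_{1,2}\quad\text{subject to}\quad \|GZ-D_W\|_F\le\varepsilon, \tag{2.2}$$

and we set $W^\varepsilon=G(X^\varepsilon-X)$.

### 2.2. Resolution theory

#### 2.2.1. The interaction coefficients

The distance between grid points $j$ and $q$ is measured by $1-|\mu_{qj}|$. For each $j$, fix a nearest point $n(j)\in S$, breaking ties arbitrarily. The distance from $j$ to $S$ is then

$$d_j=1-|\mu_{n(j)j}|.$$

By (2.1), we have $n(q)=q$ for every $q\in S$.

Let $\hat x_q=x_q/\|x_q\|_2$ for $q\in S$. The multiple view interaction coefficient of [2] is

$$\mathscr I_{N_v}=\max_j\ \sup_{v\ne0}\ \sum_{q\in S\setminus\{n(j)\}}|\mu_{qj}|\,\frac{|\langle v,\hat x_q\rangle|}{\|v\|_2}, \tag{2.3}$$

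where $v$ ranges over $\mathbb C^{1\times N_v}$. It never exceeds the single view coefficient

$$\mathscr I_1=\max_j\sum_{q\in S\setminus\{n(j)\}}|\mu_{qj}|.$$

#### 2.2.2. Estimation of the support

For $0<r<1$, the $r$-vicinity of $S$ is $\mathfrak B_r(S)=\{j: d_j<r\}$. Write

$$X^\varepsilon=X^{\varepsilon,r}+E^{\varepsilon,r},$$

where $X^{\varepsilon,r}$ keeps the rows indexed by $\mathfrak B_r(S)$ and $E^{\varepsilon,r}$ keeps the others. The main theorem, proved in section 3.2, is the following.

**Theorem 2.1** ([2, Theorem 2.1]). *We have $\|W^\varepsilon\|_F\le2\varepsilon$. If $2\mathscr I_{N_v}<r<1$, then*

$$\|E^{\varepsilon,r}\|_{1,2}\le\frac{2\mathscr I_{N_v}}{r}\|X^\varepsilon\|_{1,2}+\frac1r\|G_S^\star W^\varepsilon\|_{1,2}\le\frac{2\mathscr I_{N_v}}{r}\|X^\varepsilon\|_{1,2}+\frac{2\varepsilon|S|}{r}. \tag{2.4}$$

Here $G_S^\star W^\varepsilon$ is the restriction of $G^\star W^\varepsilon$ to the rows in $S$.

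The proof passes through the estimate

$$\|X\|_{1,2}-\|X^\varepsilon\|_{1,2}+\sum_j d_j\|x_j^\varepsilon\|_2\le\mathscr I_{N_v}\|X^\varepsilon-X\|_{1,2}+\|G_S^\star W^\varepsilon\|_{1,2}, \tag{2.5}$$

which holds with no restriction on $\mathscr I_{N_v}$. It says more than (2.4) in two ways. Each row is weighted by its own distance to $S$, so all radii are controlled at once. Also, the interaction coefficient multiplies the size of the error rather than the size of the reconstruction.

#### 2.2.3. Estimation of the values

The remaining results are not needed for Theorem 2.1. For any $Z\in\mathbb C^{N_y\times N_v}$, let $\overline Z$ be the matrix supported in $S$ with rows

$$\overline z_q=\sum_{j:\,n(j)=q}\mu_{qj}z_j,\qquad q\in S.$$

This is the effective matrix of [2]. Assume that $G_S$ has full column rank. Let $\mathfrak X$ be the least squares fit to $X^{\varepsilon,r}$ on $S$, that is, the unique matrix supported in $S$ with

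$$G_S^\star G(X^{\varepsilon,r}-\mathfrak X)=0. \tag{2.6}$$

**Proposition 2.2.** *We have*

$$(1-\mathscr I_1)\,\|\mathfrak X-\overline{X^{\varepsilon,r}}\|_{1,1}\le2\mathscr I_1\|X^{\varepsilon,r}\|_{1,1}. \tag{2.7}$$

*If $2\mathscr I_1<r<1$, then also*

$$\|\mathfrak X-X\|_{1,2}\le\frac{2\mathscr I_{N_v}}{r}\|X^\varepsilon\|_{1,2}+\frac{6\varepsilon|S|}{r}. \tag{2.8}$$

These are the two estimates of [2, Theorem 2.2], and we prove them in section 3.3. In [2], the bound (2.8) is asserted under the weaker hypothesis $2\mathscr I_{N_v}<r<1$. Appendix A shows that it can fail under that hypothesis alone.

#### 2.2.4. Clusters

Let $C$ be a nonempty set of cluster centers such that $G_C$ has full column rank. Let $U$ be the matrix supported in $C$ with $G_C^\star G(X-U)=0$. Define $\mathfrak B_r(C)$ and $\mathscr I^U_{N_v}$ as above, with $(U,C)$ in place of $(X,S)$, taking $\hat u_q=0$ if $u_q=0$. The next result is proved in section 3.4.

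**Corollary 2.3** ([2, Theorem 2.5]). *Suppose that $\|W+G(X-U)\|_F<\varepsilon$ and $0<r<1$. The part $E$ of $X^\varepsilon$ supported outside $\mathfrak B_r(C)$ satisfies*

$$\|E\|_{1,2}\le\frac{2\mathscr I^U_{N_v}}{r}\|X^\varepsilon\|_{1,2}+\frac1r\|G_C^\star W^\varepsilon\|_{1,2}.$$

## 3. Proofs

All the results follow from the identity in section 3.1.

### 3.1. A basic identity

Let $Y$ be row supported in $S$, let $Z$ be any matrix of the same size, and put $H=Z-Y$. For every $q\in S$,

$$y_q=\sum_{j:\,n(j)=q}\mu_{qj}z_j+\sum_{j:\,n(j)\ne q}\mu_{qj}h_j-g_q^\star GH. \tag{3.1}$$

Indeed, $g_q^\star GH=\sum_j\mu_{qj}h_j$, so the right side equals $\sum_{j:\,n(j)=q}\mu_{qj}y_j$. The only index of $S$ in this sum is $j=q$, and $\mu_{qq}=1$.

### 3.2. Proof of Theorem 2.1

Use (3.1) with $Y=X$ and $Z=X^\varepsilon$, so that $GH=W^\varepsilon$. Take the inner product with the unit vector $\hat x_q$, apply the triangle inequality, and sum over $q\in S$:

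$$\|X\|_{1,2}\le\sum_j(1-d_j)\|x_j^\varepsilon\|_2+\sum_j\sum_{q\in S\setminus\{n(j)\}}|\mu_{qj}|\,|\langle h_j,\hat x_q\rangle|+\|G_S^\star W^\varepsilon\|_{1,2}.$$

By definition (2.3), the inner sum is at most $\mathscr I_{N_v}\|h_j\|_2$. This proves (2.5).

Since $X$ is feasible in (2.2), the number $\Delta=\|X\|_{1,2}-\|X^\varepsilon\|_{1,2}$ is nonnegative. Insert $\|X^\varepsilon-X\|_{1,2}\le2\|X^\varepsilon\|_{1,2}+\Delta$ in (2.5), and recall that $d_j\ge r$ on the support of $E^{\varepsilon,r}$:

$$r\|E^{\varepsilon,r}\|_{1,2}\le\sum_jd_j\|x^\varepsilon_j\|_2\le2\mathscr I_{N_v}\|X^\varepsilon\|_{1,2}+\|G_S^\star W^\varepsilon\|_{1,2}-(1-\mathscr I_{N_v})\Delta.$$

As $\mathscr I_{N_v}<1$, the last term can be dropped. This gives the first inequality in (2.4).

Finally, $W^\varepsilon=(GX^\varepsilon-D_W)+W$, so $\|W^\varepsilon\|_F\le2\varepsilon$. Each $g_q$ is a unit vector, so each of the $|S|$ rows $g_q^\star W^\varepsilon$ has norm at most $2\varepsilon$. This gives the second inequality. $\square$

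### 3.3. Proof of Proposition 2.2

The first sum in (3.1) is $\overline z_q$. Move it to the left, take $\ell_p$ norms, and sum over $q\in S$ to get

$$\|Y-\overline Z\|_{1,p}\le\mathscr I_1\|Z-Y\|_{1,p}+\|G_S^\star G(Z-Y)\|_{1,p},\qquad p=1,2. \tag{3.2}$$

First let $p=1$, $Y=\mathfrak X$ and $Z=X^{\varepsilon,r}$. The last term vanishes by (2.6). Since $\|\overline Z\|_{1,1}\le\|Z\|_{1,1}$, we have $\|Z-Y\|_{1,1}\le2\|Z\|_{1,1}+\|Y-\overline Z\|_{1,1}$, and (2.7) follows.

Next let $p=2$, $Y=X-\mathfrak X$ and $Z=E^{\varepsilon,r}$. Now (2.6) gives $G_S^\star G(Z-Y)=G_S^\star W^\varepsilon$. Also $\|\overline Z\|_{1,2}\le(1-r)\|Z\|_{1,2}$, because $d_j\ge r$ on the support of $Z$. Hence (3.2) yields

$$(1-\mathscr I_1)\|Y\|_{1,2}\le(1-r+\mathscr I_1)\|E^{\varepsilon,r}\|_{1,2}+\|G_S^\star W^\varepsilon\|_{1,2}.$$

When $2\mathscr I_1<r<1$, this implies $\|Y\|_{1,2}\le\|E^{\varepsilon,r}\|_{1,2}+4\varepsilon|S|$. Theorem 2.1 applies because $\mathscr I_{N_v}\le\mathscr I_1$, and (2.8) follows. $\square$

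### 3.4. Proof of Corollary 2.3

If $2\mathscr I^U_{N_v}\ge r$, the claim follows from $\|E\|_{1,2}\le\|X^\varepsilon\|_{1,2}$. Otherwise, note that the hypothesis makes $U$ feasible in (2.2). Section 3.2 then applies with $(U,C)$ in place of $(X,S)$. Zero rows cause no difficulty, since the argument uses only $\|\hat u_q\|_2\le1$ and $\langle u_q,\hat u_q\rangle=\|u_q\|_2$. The noise term has the stated form because $G_C^\star G(X^\varepsilon-U)=G_C^\star W^\varepsilon$. $\square$

## 4. Summary

The support theorem of Borcea and Kocyigit follows from the identity (3.1), which expresses each true row as a local sum of reconstructed rows, an interaction term and a noise term. Taking its component along the true row gives the distance weighted estimate (2.5), and with it the support and cluster theorems. Taking its full norm gives the estimates of the values. This also explains why the support is governed by the multiple view coefficient, while the values involve the single view coefficient.

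## Appendix A. The hypothesis in estimate (2.8)

The proof of (2.8) in [2, Section 5.3] applies a lower bound adapted to the row directions of $X$ to the matrix $X-\mathfrak X$, whose rows may point elsewhere. We show that $2\mathscr I_{N_v}<r<1$ does not imply (2.8).

Let $u\in\mathbb R^{10}$ be a unit vector. Let $a_1,\dots,a_{10}\in u^\perp$ be the unit vertices of a regular simplex, so that $a_q^\star a_l=-1/9$ for $q\ne l$. For small $\delta>0$, set

$$g_q=\sqrt{1-\delta^2}\,a_q+\delta u\quad(1\le q\le10),\qquad g_{11}=\tfrac45a_1+\tfrac35u.$$

Take $S=\{1,\dots,10\}$, $N_v=10$ and $x_q=e_q$, the standard unit rows. The matrix $G_S$ is invertible. As $\delta\to0$,

$$\mu_{ql}\to-\tfrac19\quad(q\ne l\text{ in }S),\qquad\mu_{1,11}\to\tfrac45,\qquad\mu_{q,11}\to-\tfrac4{45}\quad(2\le q\le10).$$

The nonzero rows of $X$ are orthonormal, so the Cauchy–Schwarz inequality gives

$$\mathscr I_{N_v}\le\max_j\Big(\sum_{q\in S\setminus\{n(j)\}}|\mu_{qj}|^2\Big)^{1/2}\to\tfrac13.$$

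Thus $r=3/4$ satisfies $2\mathscr I_{N_v}<r$ for small $\delta$. Moreover $d_{11}\to1/5$, so $X^{\varepsilon,r}=X^\varepsilon$.

Choose $D_W=10\,g_{11}e_1$ and $\varepsilon=49/5$. The noise is admissible, since $\|D_W-GX\|_F^2=110-20\mu_{1,11}\to94<\varepsilon^2$. Every feasible $Z$ satisfies $\|g_{11}^\star GZ-10e_1\|_2\le49/5$, and therefore

$$\tfrac15\le\|g_{11}^\star GZ\|_2\le\sum_j|\mu_{11,j}|\,\|z_j\|_2\le\|Z\|_{1,2}.$$

Equality throughout forces $z_{11}=e_1/5$ and all other rows to vanish. This matrix is feasible, so it is $X^\varepsilon$.

Since $G_S$ is invertible, (2.6) says that $G\mathfrak X=GX^\varepsilon$. Multiplying by $u^\star$ shows that the rows of $\mathfrak X$ sum to $3e_1/(25\delta)$. The left side of (2.8) therefore tends to infinity as $\delta\to0$, while the right side stays bounded.
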